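\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Esd}{E_{\mathrm{sd}}}
\newcommand{\Etag}{E_{\mathrm{tag}}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\app}[1]{\section*{Appendix #1}%
\renewcommand{\theequation}{#1.\arabic{equation}}\setcounter{equation}{0}}

\begin{document}
\title{Typical Slepian--Wolf Codes: Double-Exponential Tails and an Ensemble with the Expurgated Exponent}
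\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random codes for a finite-alphabet memoryless source with side information at the decoder. For the semi-deterministic (SD) binning ensemble, Tamir and Merhav found the error exponent of the typical code and showed that, for several decoders, it equals the random binning exponent. They left open the design of an ensemble whose typical code attains the expurgated exponent. We sharpen their result and give such an ensemble. We assume a regularity condition on the rate function, which every fixed rate below the logarithm of the alphabet size satisfies.

For every generalized likelihood decoder with a continuous metric, both tails of the error exponent of an SD code decay double-exponentially. We find the exact double-exponential rates at all but countably many thresholds below the optimal exponent. If the rates are positive and any two source letters are confusable, the ratio of the error probability itself to its ensemble average tends to one in probability. We then append to the bin index a tag whose length may grow arbitrarily slowly, and determine the typical exponent of the resulting ensemble. Under MAP decoding with confusable letters, it is given by the larger of the random coding and expurgated exponents in each type class. A slightly superlinear number of random bits suffices to draw such a code.
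\end{abstract}

\section{Introduction}

An ensemble of codes $\cB_n$ of blocklength $n$ is commonly assessed by its random coding exponent or by the exponent of its typical random code (TRC),
\begin{equation}\label{defs}
\EE_{\mathrm r}=\lim_{n\to\infty}-\tfrac1n\log\Exp[\Pe(\cB_n)],\qquad
\EE_{\mathrm{trc}}=\lim_{n\to\infty}-\tfrac1n\Exp[\log\Pe(\cB_n)].
\end{equation}
In channel coding the second can be strictly larger, as shown by Barg and Forney \cite{BF} and by Merhav \cite{M18}. Neither number describes the fluctuations of a single draw. Ahlswede and Dueck \cite{AD} bounded the probability of drawing a poor channel code. Tamir, Merhav, Weinberger and Guill\'en i F\`abregas \cite{TMWG} bounded both tails of the error exponent from above and below. Their bounds do not coincide in general, and their lower bound on the upper tail stops at the expurgated exponent.

This paper concerns Slepian--Wolf coding \cite{SW} with side information at the decoder. The random binning exponent is due to Gallager \cite{G76}. An expurgated exponent, which is better at high rates, was established by Csisz\'ar and K\"orner \cite{CK} and in \cite{AD}. Variable-rate versions appear in \cite{WM}, and Dabirnia, Joudeh and Guill\'en i F\`abregas \cite{DJG} recently derived it by repeated expurgation. These are existence results. Linear codes \cite{C82} are easy to draw, but they can be strictly inferior to nonlinear codes at high rates \cite{Chen}.

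Typical Slepian--Wolf codes were analyzed by Tamir and Merhav \cite{TM}. They used the semi-deterministic (SD) ensemble, which goes back to Oohama and Han \cite{OH}: large type classes are binned at random and small ones are encoded injectively. They computed both exponents in \eqref{defs} for the generalized likelihood decoder (GLD). They proved the two equal for metrics that are linear in the joint type, and for the MAP and minimum conditional entropy decoders. The common value can fall short of the expurgated exponent, and they raised the problem of finding an ensemble whose typical code closes the gap.

We obtain three results, all under the regularity condition (A1) of Section~3 on the rate function.
\begin{enumerate}
\item Theorem \ref{thm:ld} gives the large deviations of the error exponent of an SD code, for every source and every continuous GLD metric. Both tails are double-exponentially small. The upper and lower bounds match on the double-exponential scale at all but countably many thresholds below the exponent of the best code, although that exponent is not known in general.
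\item Theorem \ref{thm:ratio} replaces the equality of exponents in \cite{TM} by an asymptotic equality of error probabilities: $\Pe(\cB_n)/\Exp[\Pe(\cB_n)]\to1$ in probability. It covers stochastic and deterministic decoders with arbitrary metrics. It assumes positive rates and that any two source letters are confusable.
\item Theorem \ref{thm:tag} gives the exact typical exponent of a new ensemble, in which each random bin is split by a short tag. For MAP decoding with confusable letters, this exponent is at least the expurgated exponent (Proposition \ref{prop:map}), which answers the question of \cite{TM} for such sources. The gain over the SD ensemble can be arbitrarily large. A code is specified by $O(nL_n)$ random bits, where $L_n\to\infty$ as slowly as desired.
\end{enumerate}
The achievability of the expurgated exponent is of course known, and for some sources with zero probabilities better codes exist \cite{KW}. The third result is a statement about typical codes, not a new bound on the reliability function.

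Section 2 fixes notation, and Section 3 describes the model and the earlier results that we need. Section 4 treats the SD ensemble and Section 5 the tagged ensemble. All proofs are in the appendices.

\section{Notation Conventions}

Random variables are capitalized, alphabets are calligraphic, and sequences of length $n$ are in boldface. Logarithms are natural and $[t]_+=\max\{t,0\}$. Information measures under a distribution $Q$ carry the subscript $Q$. We write $\hat P_{\bu\bv}$ for the joint type of $(\bu,\bv)$, $\hat H_{\bu\bv}(U|V)$ for the associated conditional entropy, and $\cT(Q)$ for the type class of $Q$. The number
\[
\pi_n=(n+1)^{|\cU|^2|\cV|}
\]
bounds the number of joint types on $\cU\times\cU\times\cV$. Terms written $o(1)$ vanish as $n\to\infty$, uniformly over types. A minimum over the empty set is $+\infty$. For an event $\cG$ we put
\[
\ell_n(\cG)=\tfrac1n\log\bigl(-\log\prob\{\cG\}\bigr),
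\]
so that $\ell_n(\cG)\to J$ means $\prob\{\cG\}=\exp\{-e^{n(J+o(1))}\}$.

\section{Problem Formulation and Background}

\subsection{Problem Formulation}

The source and the side information are $n$ independent copies of $(U,V)\sim P=P_U\times W$, on finite alphabets $\cU$ and $\cV$. Letters with $P_U(u)=0$ are deleted. A rate function is a continuous map $R(\cdot)\ge0$ on the distributions over $\cU$. Let
\[
\cA=\{Q_U:\ H_Q(U)\ge R(Q_U)\}.
\]
The encoder sends the type of $\bu$ and a bin index, so a bin is always a subset of one type class. The bin that contains $\bu$ is $\cB(\bu)$. Type classes outside $\cA$ are encoded injectively. A class with $Q_U\in\cA$ has $M(Q_U)$ bins, where $M(Q_U)$ is an integer in $[e^{nR(Q_U)},2e^{nR(Q_U)}]$. We write $R$ and $M$ when $Q_U$ is clear from the context. In the \emph{SD ensemble}, the sequences of these classes receive independent uniform indices $h(\bu)\in\{1,\dots,M\}$.

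We assume throughout:
\begin{itemize}
\item[(A1)] $\cA$ is nonempty and is the closure of $\{Q_U:H_Q(U)>R(Q_U)\}$.
\end{itemize}
Every constant rate below $\log|\cU|$ satisfies (A1). Exact formulas need some condition of this kind, since an isolated irrational point of $\cA$ can change a minimum over $\cA$ without changing any code. Some statements also assume:
\begin{itemize}
\item[(A2)] Any two letters $a,b\in\cU$ are confusable: $W(v|a)W(v|b)>0$ for some $v$.
\end{itemize}
This holds for every positive $P$, and also for the numerical example of \cite{TM}.

The GLD \cite{M17} with metric $f$ outputs $\bu'\in\cB(\bu)$ with probability proportional to $\exp\{nf(\hat P_{\bu'\bv})\}$. We call $f$ \emph{admissible} if there is a set $\cS\subseteq\cU\times\cV$, containing the support of $P$, such that
\begin{itemize}
\item $f$ is real and continuous on the distributions supported in $\cS$, and equals $-\infty$ elsewhere;
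\item for all $a,b\in\cU$ there is $v$ with $P(a,v)>0$ and $(b,v)\in\cS$.
\end{itemize}
Taking $\cS=\cU\times\cV$ shows that every continuous real metric is admissible, for every source. Under (A2), the matched metric $f(Q)=\Exp_Q[\log P(U,V)]$ is admissible too.

The error probability of a code $\cB_n$ is $\Pe(\cB_n)$, and its exponent is
\[
\EE(\cB_n)=-\tfrac1n\log\Pe(\cB_n).
\]
On every code, the error probability of the matched GLD is between one and two times that of the MAP decoder \cite{LCV}. Indeed, a posterior $(p_i)$ satisfies $1-\max_i p_i\le1-\sum_ip_i^2\le2(1-\max_ip_i)$. Under (A2), Theorems \ref{thm:ld} and \ref{thm:tag} for the matched metric therefore apply to MAP decoding as well.

\subsection{Background}

Let $\cQ$ be the compact set of distributions $Q=Q_{UU'V}$ for which $Q_{U'}=Q_U\in\cA$, $Q_{UV}\ll P$, and $Q_{U'V}$ is supported in $\cS$. On $\cQ$ define the continuous function
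\begin{equation}\label{Phi}
\Phi(Q)=D(Q_{UV}\|P)+\Bigl[R(Q_U)-H_Q(U'|U,V)+[f(Q_{UV})-f(Q_{U'V})]_+\Bigr]_+
\end{equation}
and let
\begin{equation}\label{Esd}
\Esd=\min_{Q\in\cQ}\Phi(Q).
\end{equation}
Given $Q_{UV}$ and $Q_{U'V}$, the best choice makes $U$ and $U'$ conditionally independent given $V$. Hence \eqref{Esd} is the random binning exponent of \cite[Theorem 1]{TM}, with the constraint $Q_{U'}=Q_U$ written explicitly.

The constant-composition random coding and expurgated exponents of the channel $W$ at rate $S$ are
\begin{align}
E_{\mathrm r}(Q_U,S)&=\min_{Q_{V|U}}\bigl\{D(Q_{V|U}\|W|Q_U)+[I_Q(U;V)-S]_+\bigr\},\label{Er}\\
E_{\mathrm{ex}}(Q_U,S)&=\min_{\substack{Q_{UU'}:\ Q_{U'}=Q_U\\ I_Q(U;U')\le S}}\bigl\{\Exp_Q[d(U,U')]+I_Q(U;U')-S\bigr\},\label{Eex}
\end{align}
where $d(a,b)=-\log\sum_v\sqrt{W(v|a)W(v|b)}$. Put $S(Q_U)=H_Q(U)-R(Q_U)$. Under MAP decoding, the TRC exponent found in \cite{TM} and the expurgated exponent of \cite{CK,WM} are, respectively,
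\begin{gather}
\min_{Q_U\in\cA}\{D(Q_U\|P_U)+E_{\mathrm r}(Q_U,S(Q_U))\},\label{TMexp}\\
\min_{Q_U\in\cA}\{D(Q_U\|P_U)+E_{\mathrm{ex}}(Q_U,S(Q_U))\}.\label{CKexp}
\end{gather}

\section{Large Deviations and Self-Averaging}

Define
\begin{align}
J_-(E)&=\min_{\{Q_U\in\cA:\ D(Q_U\|P_U)\le E\}}\{H_Q(U)+D(Q_U\|P_U)-E\},\\
J_+(E)&=\sup_{\{Q\in\cQ:\ \Phi(Q)<E\}}\bigl\{H_Q(U)-[R(Q_U)-H_Q(U'|U)]_+\bigr\}.
\end{align}
Both functions are monotone, so each has at most countably many discontinuities. Let $\Eopt=\liminf_n\max_{\cB_n}\EE(\cB_n)$, where the maximum is over all codes with the prescribed numbers of bins, under the given decoder. Appendix B proves the next theorem.

\begin{theorem}\label{thm:ld}
Assume (A1), and consider the SD ensemble with an admissible metric.
\begin{enumerate}
\item If $E<\Esd$, then
\[
\liminf_{n\to\infty}\ell_n\{\EE(\cB_n)\le E\}\ge J_-(E)>0.
\]
If $J_-$ is finite and continuous at $E$, the limit exists and equals $J_-(E)$. If $J_-(E)=\infty$, the event is empty for large $n$.
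\item If $E>\Esd$, then
\[
\liminf_{n\to\infty}\ell_n\{\EE(\cB_n)\ge E\}\ge J_+(E)>0.
\]
If $E<\Eopt$ and $J_+$ is continuous at $E$, the limit exists and equals $J_+(E)$.
\item Both limits in \eqref{defs} exist, and $\EE_{\mathrm{trc}}=\EE_{\mathrm r}=\Esd$.
\end{enumerate}
\end{theorem}

The two rates count the source sequences whose indices must behave atypically. To spoil a code, it is enough to put $e^{nJ_-(E)}$ sequences into the bins of almost identical sequences. The theorem shows that nothing is cheaper, which is why $J_-$ does not depend on the metric. To improve a code, one must prevent the collisions of every joint type with $\Phi(Q)<E$, and these involve about $e^{nJ_+(E)}$ sequences. Once they involve essentially a whole type class, prescribing the entire code on that class costs no more on this scale. This is why part 2 holds up to the unknown value $\Eopt$.

It was remarked in \cite{TM}, by analogy with channel coding, that poor SD codes are exponentially rare. Part 1 shows that they are double-exponentially rare at every threshold, in contrast with low-rate channel codes \cite{TMWG}. Part 3 removes the restriction on the GLD metric in \cite[Theorem 3]{TM}. That part alone could also be extracted from \cite[Appendix D]{TM}, because the case distinction made there does not depend on the inner optimization variable.

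Equality of exponents still allows $\Pe(\cB_n)$ to differ from its mean by a factor $e^{o(n)}$. We now exclude this. Call a decoder \emph{monotone} if it outputs a member of the bin, and its conditional error probability is a function $e(\bu,\bv,A)$ of $\bu$, $\bv$ and the set $A=\cB(\bu)$ that does not decrease when $A$ is enlarged. Every GLD is monotone. So is every maximum-metric decoder with uniform tie-breaking, including the MAP and minimum conditional entropy decoders. The metric need not be continuous, or even a function of the joint type. The proof of the next theorem is in Appendix C.

\begin{theorem}\label{thm:ratio}
Assume (A1), (A2) and $R(\cdot)>0$ on $\cA$. Then
\[
\kappa=\min_{Q_U\in\cA}\min\{R(Q_U),H_{Q_U\times W}(U|V)\}
\]
is positive. In the SD ensemble, for all large $n$ and every monotone decoder,
\begin{equation}\label{ratio}
\prob\left\{\left|\frac{\Pe(\cB_n)}{\Exp[\Pe(\cB_n)]}-1\right|>e^{-n\kappa/8}\right\}\le\exp\{-e^{n\kappa/8}\}.
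\end{equation}
Moreover, $\Exp[\log\Pe(\cB_n)]-\log\Exp[\Pe(\cB_n)]\to0$.
\end{theorem}

The last assertion is the identity $\EE_{\mathrm{trc}}=\EE_{\mathrm r}$ without the normalization by $n$. Under these assumptions, any asymptotic formula for the average error probability, including its constant factor, holds for almost every SD code.

\section{An Ensemble with the Expurgated Exponent}

\subsection{Tagged Binning}

By Theorem \ref{thm:ld}, even exponentially many independent draws from the SD ensemble are unlikely to improve on $\Esd$. A very small modification of a single draw can do so.

Fix integers $L=L_n\to\infty$ with $3\le L\le n$, and let $\epsilon_n=L^{-1/2}+\frac1n\log\pi_n$. Two distinct sequences of the same type $Q_U\in\cA$ are \emph{close} if
\begin{equation}\label{close}
\hat H_{\bu\bu'}(U'|U)<R(Q_U)-\epsilon_n .
\end{equation}
This relation is symmetric, since the two sequences have the same type. A \emph{tagged code} is drawn as follows.
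\begin{enumerate}
\item On each type class in $\cA$, draw indices $h(\bu)\in\{1,\dots,M\}$ that are uniform and $(L+1)$-wise independent. An SD code is one possible choice.
\item Join two sequences by an edge if they are close and have the same index.
\item If the connected component of $\bu$ has at most $L$ vertices, the tag of $\bu$ is its lexicographic rank in that component. Otherwise the tag is $1$.
\end{enumerate}
The encoder sends the type, the index and the tag, and a bin now consists of the sequences that share all three. Classes outside $\cA$ are treated as before. The construction depends on neither $P$ nor $f$. Define
\begin{equation}\label{Etag}
\Etag=\min_{\{Q\in\cQ:\ H_Q(U'|U)\ge R(Q_U)\}}\Phi(Q).
\end{equation}
The next two results are proved in Appendices D and E.

\begin{theorem}\label{thm:tag}
Assume (A1), and consider the tagged ensemble with an admissible metric. Then $\EE(\cB_n)\to\Etag$ in probability, and $\EE_{\mathrm{trc}}=\EE_{\mathrm r}=\Etag$.
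\end{theorem}

\begin{proposition}\label{prop:map}
Assume (A1) and (A2). For the matched metric, and hence for MAP decoding,
\[
\Etag=\min_{Q_U\in\cA}\Bigl\{D(Q_U\|P_U)+\max\bigl\{E_{\mathrm r}(Q_U,S(Q_U)),\,E_{\mathrm{ex}}(Q_U,S(Q_U))\bigr\}\Bigr\}.
\]
In particular, $\Etag$ is at least as large as both \eqref{TMexp} and \eqref{CKexp}.
\end{proposition}

Thus the tag strengthens the constraint $H_Q(U)\ge R(Q_U)$ of the SD ensemble to $H_Q(U'|U)\ge R(Q_U)$. Its length is $\log L\le\log n$, which is at most of the order of the type header. The rate function is therefore unchanged, and so is the excess-rate exponent of \cite{TM}, which depends on the code only through $R(\cdot)$. Appendix B also shows that $\Eopt\ge\Etag$, so the range $(\Esd,\Eopt)$ in Theorem \ref{thm:ld} is nonempty whenever tags help.

The separation criterion \eqref{close} comes from the graph decomposition of \cite{CK}, and \eqref{Etag} is a GLD form of the exponent obtained there. In channel coding, the random Gilbert--Varshamov ensemble \cite{SSG,TG} attains the analogous exponent, and deleting a small fraction of a random code attains the expurgated exponent \cite{CGF}. Source sequences cannot be deleted. In \cite{DJG} this is handled by re-encoding the bad half of the sequences in up to $n\log_2|\cU|$ rounds. Here one random map suffices, because the graph in step 2 almost always has very small components.

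\subsection{An Example}

Let $U$ be a uniform bit, let $W$ be a binary symmetric channel with crossover probability $p\in(0,\frac12)$, and use MAP decoding. Put $z=2\sqrt{p(1-p)}$ and let $h_{\mathrm b}$ be the binary entropy function. Take a constant rate $R=h_{\mathrm b}(\delta_R)$ with $z/(1+z)<\delta_R<\frac12$. Inequality \eqref{bhat} of Appendix E gives
\[
\Phi(Q)\ge\psi(\delta):=R-h_{\mathrm b}(\delta)+\delta\log(1/z),\qquad\delta=Q\{U\ne U'\}.
\]
For $\delta\le\delta_R$, equality is attained with uniform marginals. The function $\psi$ is convex with its minimum at $z/(1+z)$, and $H_Q(U'|U)\le h_{\mathrm b}(\delta)$. Hence
\[
\Esd=R-\log(1+z)\ <\ \Etag=\delta_R\log(1/z).
\]
As $p\to0$ at a fixed rate, $\Esd\to R$ while $\Etag\to\infty$. The tails of the SD ensemble are given by
\begin{align*}
J_-(E)&=\log2-E, & 0&<E<\Esd,\\
J_+(E)&=\log2-R+h_{\mathrm b}(\delta_E), & \Esd&<E<\Etag,
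\end{align*}
where $\delta_E$ is the root of $\psi(\delta)=E$ in $(z/(1+z),\delta_R)$.

\subsection{Implementation}

Ease of drawing was the argument in \cite{TM} for preferring SD codes to expurgated codes. An SD code needs exponentially many random indices, whereas a tagged code needs only $O(nL)$ random bits. To see this, take each $M$ to be a power of two and write each letter with $\lceil\log_2|\cU|\rceil$ bits. Embed $\cU^n$ in the field $\mathbb F_2[X]/(X^m+X^{m/2}+1)$, where $m$ is the least integer of the form $2\cdot3^j$ above $n\lceil\log_2|\cU|\rceil$. Draw a uniform polynomial of degree at most $L$ over this field, and let $h(\bu)$ be the first $\log_2M$ bits of its value at $\bu$. This standard construction is $(L+1)$-wise independent by interpolation.

The tags need not be stored. A \emph{bin query} specifies a sequence in $\cU^n$ or $\cV^n$, a joint type, an index and a prefix. It asks how many $\bu'$ have that prefix, that index, and that joint type with the given sequence. Appendix F proves the following.

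\begin{proposition}\label{prop:impl}
Given polynomial-size tables indexed by joint types, the tagged encoder runs in polynomial time with access to bin queries. Under (A1) and (A2), so does a decoder that satisfies the conclusions of Theorem \ref{thm:tag} with the exponent of Proposition \ref{prop:map}.
\end{proposition}

We do not know how to answer bin queries in polynomial time. If one grants a recent tensor contraction theorem quoted by Yuan and Zhu \cite{YZ}, they can be answered for the polynomial hash above in time $2^{O(nL/\sqrt{\log n})}$; see Appendix F. Encoding and decoding are then subexponential for $L=o(\sqrt{\log n})$. Nothing else in this paper relies on that theorem.

\app{A}
\subsection*{Preliminary Lemmas}

Let $\cQ_n$ be the set of joint types of length $n$ in $\cQ$ with $Q\{U\ne U'\}>0$. For $P(\bu,\bv)>0$ put
\[
x(\bu,\bu',\bv)=\exp\{-n[f(\hat P_{\bu\bv})-f(\hat P_{\bu'\bv})]_+\}.
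\]
The conditional error probability $e(\bu,\bv)$ of the GLD is $t/(1+t)$, where $t$ is the sum of $\exp\{n[f(\hat P_{\bu'\bv})-f(\hat P_{\bu\bv})]\}$ over the other members $\bu'$ of the bin. Clipping the summands at $1$ does not change $\min\{1,t\}$, so
\begin{equation}\label{sand}
\tfrac12\min\{1,X\}\le e(\bu,\bv)\le\min\{1,X\},\qquad
X=\sum_{\bu'\in\cB(\bu)\setminus\{\bu\}}x(\bu,\bu',\bv).
\end{equation}
For $Q\in\cQ_n$, let $x_Q$ be the value of $x$ on $\cT(Q)$, and set
\[
N=|\cT(Q_U)|,\quad K=|\cT(Q_{UV})|,\quad
\lambda=\frac{|\cT(Q_{UU'})|}{NM},\quad \mu=\frac{|\cT(Q)|}{KM}.
\]
The usual estimates for type classes give
\begin{equation}\label{phin}
\varphi_n(Q):=P(\cT(Q_{UV}))\min\{1,\mu x_Q\}=e^{-n(\Phi(Q)+o(1))}.
\end{equation}

By (A1), for large $n$ some class in $\cA$ has more than $nM$ members. Every SD code and every tagged code then has a bin with two members $\bu\ne\bu'$. By admissibility there is $\bv$ with $P(\bu,\bv)>0$ and $f(\hat P_{\bu'\bv})$ finite. The finite values of $f$ are bounded, so there is a constant $C$ such that
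\begin{equation}\label{floor}
e^{-Cn}\le\Pe(\cB_n)\le1\quad\text{for all these codes.}
\end{equation}

\begin{lemma}\label{lem:approx}
Call $Q\in\cQ$ \emph{strict} if $H_Q(U)>R(Q_U)$ and $Q\{U\ne U'\}>0$. Every $Q\in\cQ$ is a limit of strict distributions. If $H_Q(U'|U)\ge R(Q_U)$, they can be chosen to satisfy this inequality strictly. Every strict distribution is a limit of types $Q_n\in\cQ_n$.
\end{lemma}

\begin{proof}
By admissibility, $Q_{V|UU'}$ extends to a kernel on all pairs $(a,b)$ that respects the support constraints of $\cQ$. We keep this kernel and perturb only $Q_{UU'}$.

By (A1) there are $G_k\to Q_U$ with $H(G_k)>R(G_k)$. Write $G_k=(1-t_k)Q_U+t_kF_k$, where $0<t_k\to0$ and $F_k$ is a distribution with the same support as $G_k$. This support has at least two letters. The couplings $(1-t_k)Q_{UU'}+t_kF_k\times F_k$ prove the first claim.

Suppose that $H_Q(U'|U)\ge R(Q_U)$. If $H_Q(U)>R(Q_U)$, mix $Q_{UU'}$ with a small amount of $Q_U\times Q_U$ and use the concavity of conditional entropy. Otherwise $H_Q(U'|U)=H_Q(U')$, so $Q_{UU'}=Q_U\times Q_U$, and we take $G_k\times G_k$.

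Finally, a matrix $nQ_{UU'}$ with equal marginals is a nonnegative combination of directed cycles on $\cU$, loops included. Round the coefficients down and put the remaining $O(1)$ mass on the diagonal. Then round the kernel within its support. The resulting types have equal marginals and converge to $Q$, and strict inequalities persist for large $n$.
\end{proof}

For $\cF\subseteq\cQ_n$, let $P_\cF=\sum_{\bu,\bv}P(\bu,\bv)\min\{1,X_\cF\}$, where $X_\cF$ is the sum in \eqref{sand} restricted to $\hat P_{\bu\bu'\bv}\in\cF$. By \eqref{sand}, $\Pe\le P_{\cQ_n}$.

\begin{lemma}\label{lem:upper}
If two distinct sequences of a class share a bin with probability at most $c/M$, where $c\ge1$, then $\Exp[P_\cF]\le c\sum_{Q\in\cF}\varphi_n(Q)$.
\end{lemma}

\begin{proof}
The function $t\mapsto\min\{1,t\}$ is subadditive and concave. For $(\bu,\bv)\in\cT(Q_{UV})$, the terms of $X_\cF$ of type $Q$ have total mean at most $c\mu x_Q$. Split $X_\cF$ by types and apply Jensen's inequality.
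\end{proof}

The last lemma is a matching lower bound that survives modifications of the code. Fix $Q\in\cQ_n$ and a map $h:\cT(Q_U)\to\{1,\dots,M\}$. A \emph{collision} is an ordered pair $(\bu,\bu')\in\cT(Q_{UU'})$ with $h(\bu)=h(\bu')$. Let $\deg(\bu)$ be the number of collisions that contain $\bu$. For $(\bu,\bv)\in\cT(Q_{UV})$, let $Z(\bu,\bv)$ be the number of collisions $(\bu,\bu')$ with $(\bu,\bu',\bv)\in\cT(Q)$. Call $h$ \emph{$Q$-normal} if it has at least $N\lambda/2$ collisions and
\begin{equation}\label{normal}
\sum_{\bu}\deg(\bu)^2\le4nN\lambda(1+\lambda),\qquad
\sum_{\bu,\bv}Z(\bu,\bv)^2\le nK\mu(1+\mu).
\end{equation}

\begin{lemma}\label{lem:robust}
(a) If the values of $h$ are uniform and 4-wise independent, then $h$ is $Q$-normal with probability at least $1-8/(N\lambda)-2/n$.

(b) Let $h$ be $Q$-normal. Suppose that a code, with any number of bins, keeps at least $N\lambda/4$ of the collisions of $h$ within bins. Then the class $\cT(Q_U)$ contributes at least $\varphi_n(Q)/(2304n)$ to the error probability of that code.
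\end{lemma}

\begin{proof}
(a) The number of collisions has mean $N\lambda$. The indicators of two different ordered pairs are independent unless one pair is the reverse of the other, so the variance is at most $2N\lambda$. Chebyshev's inequality gives the term $8/(N\lambda)$. Each $Z(\bu,\bv)$ is a sum of pairwise independent indicators with total mean $\mu$, so $\Exp[Z^2]\le\mu(1+\mu)$. Similarly, $\deg(\bu)$ is the sum of two such counts, each with mean $\lambda$, so $\Exp[\deg(\bu)^2]\le4\lambda(1+\lambda)$. Markov's inequality gives the term $2/n$.

(b) Let $Y(\bu,\bv)\le Z(\bu,\bv)$ count only the collisions kept by the code. Each pair in $\cT(Q_{UU'})$ extends to $K\mu/(N\lambda)$ triples in $\cT(Q)$. Hence $\sum Y\ge K\mu/4$, and the set $G=\{(\bu,\bv):Y\ge\mu/8\}$ satisfies $\sum_GY\ge K\mu/8$. The Cauchy--Schwarz inequality and \eqref{normal} give
\[
|G|\ge\frac{K\mu}{64n(1+\mu)}.
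\]
On $G$ the integer $Y$ is at least $\max\{1,\mu/8\}\ge(1+\mu)/9$. By \eqref{sand}, the class contributes at least
\[
P(\cT(Q_{UV}))\cdot\frac{\mu}{64n(1+\mu)}\cdot\frac{\min\{1,(1+\mu)x_Q\}}{18}.
\]
Since $x_Q\le1$, we have $\min\{\mu/(1+\mu),\mu x_Q\}\ge\frac12\min\{1,\mu x_Q\}$, which completes the proof.
\end{proof}

If $Q_n$ converges to a strict distribution, then $N\lambda\ge N/M$ grows exponentially. The probability in part (a) then tends to one.

\app{B}
\subsection*{Proof of Theorem \ref{thm:ld}}

Taking $Q_{UV}=Q_U\times W$ and $U'=U$ in \eqref{Phi} gives $\Esd\le D(Q_U\|P_U)+H_Q(U)$ for all $Q_U\in\cA$. Thus $J_-(E)\ge\Esd-E>0$ for $E<\Esd$. For $E>\Esd$, Lemma \ref{lem:approx} gives a strict $Q$ with $\Phi(Q)<E$, so $J_+(E)\ge H_Q(U)-R(Q_U)>0$.

\subsubsection*{Step 1: Upper Bound on the Lower Tail}

We expose the indices in two opposite orders, a device used for channel codes in \cite{AD}. Fix a class $\cT=\cT(Q_U)$ with $Q_U\in\cA$. Each of its members has probability $p=e^{-n(H_Q(U)+D(Q_U\|P_U))}$. Order $\cT$ and put
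\[
\xi^<_{\bu}=\sum_{\bv}W(\bv|\bu)\min\Bigl\{1,\sum_{\bu'<\bu:\ h(\bu')=h(\bu)}x(\bu,\bu',\bv)\Bigr\},\qquad
\Xi^<=\sum_{\bu\in\cT}\xi^<_{\bu}.
\]
Define $\Xi^>$ in the same way with $\bu'>\bu$. By \eqref{sand}, the class contributes at most $p(\Xi^<+\Xi^>)$ to $\Pe$.

Given the earlier indices, $h(\bu)$ is uniform. By Jensen's inequality, the conditional mean of $\xi^<_{\bu}\in[0,1]$ is at most
\[
m_{\bu}=\sum_{\bv}W(\bv|\bu)\min\Bigl\{1,\frac1M\sum_{\bu'\in\cT\setminus\{\bu\}}x(\bu,\bu',\bv)\Bigr\}.
\]
Let $\bar m=\sum_{\bu}m_{\bu}$. Successive conditioning and the inequality $e^t\le1+2t$ on $[0,1]$ give $\Exp[\exp\Xi^<]\le e^{2\bar m}$. The reverse order gives the same bound for $\Xi^>$. Splitting by types as in Lemma \ref{lem:upper} gives $p\bar m\le\sum_{Q\in\cQ_n}\varphi_n(Q)\le e^{-n(\Esd-o(1))}$.

If $\Pe\ge e^{-nE}$, some class in $\cA$ contributes at least $e^{-nE}/\pi_n$. Such a class must satisfy $D(Q_U\|P_U)\le E+o(1)$. If $J_-(E)=\infty$, compactness shows that there is no such class for large $n$. Otherwise, again by compactness, every such class has
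\[
s:=\frac{e^{-nE}}{p\,\pi_n}\ge e^{n(J_-(E)-o(1))}.
\]
Since $E<\Esd$, we have $\bar m\le s/8$ for large $n$, and so
\[
\prob\{\Xi^<+\Xi^>\ge s\}\le2e^{2\bar m-s/2}\le2e^{-s/4}.
\]
A union bound over the classes proves the inequality in part 1.

\subsubsection*{Step 2: Lower Bound on the Lower Tail}

Let $E'<E$ with $J_-(E')<\infty$. Perturbing a minimizer by (A1), we find $Q_U$ with
\[
H_Q(U)>R(Q_U),\qquad D(Q_U\|P_U)<E,\qquad
J:=H_Q(U)+D(Q_U\|P_U)-E\le J_-(E').
\]
Here $J\ge J_-(E)>0$. Take $0<\eta<E-D(Q_U\|P_U)$, so that $J+\eta<H_Q(U)$. Let $\cT$ be a type class whose type tends to $Q_U$, and let $a\ne b$ be letters in the support of $Q_U$.

Join two members of $\cT$ if they differ by exchanging one $a$ with one $b$. This graph is regular with positive degree, so a maximal matching has at least $|\cT|/4$ edges. For large $n$ we can therefore fix $k=\lceil e^{n(J+\eta)}\rceil$ disjoint edges. With probability $M^{-k}$, each of them lies within a bin.

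Consider one such edge $\{\bu,\bu'\}$ and condition on the source sequence $\bu$. By admissibility at the two exchanged positions, $\hat P_{\bu'\bv}$ is supported in $\cS$ with probability bounded below by a positive constant. In that case $x(\bu,\bu',\bv)\ge e^{-o(n)}$, because $\|\hat P_{\bu'\bv}-\hat P_{\bu\bv}\|_1\le4/n$ and $f$ is uniformly continuous where it is finite. Hence, when all $k$ edges lie within bins and $n$ is large,
\[
\Pe\ge k\,e^{-n(H_Q(U)+D(Q_U\|P_U)+o(1))}\ge e^{-nE}.
\]
As $\log M=O(n)$, we get $\limsup_n\ell_n\{\EE(\cB_n)\le E\}\le J_-(E')+\eta$. Letting $\eta\downarrow0$ and $E'\uparrow E$ completes part 1.

\subsubsection*{Step 3: Upper Bound on the Upper Tail}

We use Talagrand's convex distance inequality \cite[Section 4.1]{Tal}. For a nonempty set $\cG$ in a finite product probability space, let
\[
d_{\mathrm T}(h,\cG)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{g\in\cG}\sum_{i:\ g_i\ne h_i}\alpha_i.
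\]
Then $\prob\{\cG\}\,\prob\{d_{\mathrm T}(h,\cG)\ge t\}\le e^{-t^2/4}$ for all $t\ge0$.

Fix a strict $Q$ with $\Phi(Q)<E$, and types $Q_n\to Q$ in $\cQ_n$. Let $\cT$ be the type class of the $U$-marginal of $Q_n$. Let $\cG$ be the set of index assignments on $\cT$ under which $\cT$ contributes at most $e^{-nE}$ to $\Pe$. We may assume that $\cG$ is nonempty. For large $n$, $e^{-nE}<\varphi_n(Q_n)/(2304n)$.

Let $h$ be $Q_n$-normal and let $g\in\cG$. By Lemma \ref{lem:robust}(b), $g$ separates at least $N\lambda/4$ collisions of $h$. Each of these contains a sequence on which $g$ and $h$ differ, so
\[
\sum_{\bu:\ g(\bu)\ne h(\bu)}\deg(\bu)\ge N\lambda/4 .
\]
Taking $\alpha$ proportional to $\deg$ and using \eqref{normal}, we get $d_{\mathrm T}(h,\cG)^2\ge N\lambda/(64n(1+\lambda))$. A random $h$ is $Q_n$-normal with probability at least $\frac12$ for large $n$. Therefore
\[
\prob\{\EE(\cB_n)\ge E\}\le\prob\{\cG\}\le2\exp\Bigl\{-\frac{N\lambda}{256n(1+\lambda)}\Bigr\}.
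\]
The exponential growth rate of $N\lambda/(1+\lambda)$ is $H_Q(U)-[R(Q_U)-H_Q(U'|U)]_+>0$. By Lemma \ref{lem:approx}, its supremum over the strict $Q$ with $\Phi(Q)<E$ is $J_+(E)$. This proves the inequality in part 2.

\subsubsection*{Step 4: Lower Bound on the Upper Tail}

Let $\Esd<E<\Eopt$ and $E'>E$. For large $n$ there is a code $\cB_n^*$ with $\Pe(\cB_n^*)\le\frac12e^{-nE}$. Call $Q\in\cQ_n$ \emph{harmful} if $\Phi(Q)<E'$.

Consider a class in $\cA$, of size $N$. Join two of its members if $(\bu,\bu',\bv)$ or $(\bu',\bu,\bv)$ has a harmful type for some $\bv$. By permutation symmetry the graph is regular, say of degree $\Delta$. If $\Delta>0$, then $\Delta\le2\pi_ne^{nH_Q(U'|U)}$ for some harmful $Q$ whose $U$-marginal is the type of the class. In all cases,
\begin{equation}\label{cost}
N\min\{1,\Delta/M\}\le2\pi_ne^{nJ_+(E')}.
\end{equation}
We impose one requirement on each class.

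\emph{Case $\Delta>M/2$.} We require that the code agree with $\cB_n^*$ on the class. This has probability $M^{-N}$, and $N\le4\pi_ne^{nJ_+(E')}$ by \eqref{cost}. Together these classes contribute at most $\frac12e^{-nE}$ to $\Pe$.

\emph{Case $\Delta\le M/2$.} Consider the following auxiliary law $\nu$, a binning analogue of the construction in \cite{SSG}. The sequences choose their indices in turn, each uniformly among the indices not taken by an earlier neighbor. Under $\nu$, neighbors never share a bin, and any other pair does so with probability at most $2/M$. By Lemma \ref{lem:upper} and Markov's inequality, with $\nu$-probability at least $\frac12$ the class contributes at most
\[
4\sum_{Q\in\cQ_n:\ \Phi(Q)\ge E'}\varphi_n(Q)\le e^{-n(E'-o(1))}.
\]
This bound is our requirement. Each assignment has $\nu$-probability at most $(M-\Delta)^{-N}$. In the SD ensemble, the requirement therefore holds with probability at least
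\[
\tfrac12(1-\Delta/M)^N\ge\tfrac12e^{-2N\Delta/M}.
\]

The classes are independent. By \eqref{cost}, all the requirements hold with probability at least $\exp\{-e^{n(J_+(E')+o(1))}\}$, and they imply $\Pe\le e^{-nE}$ for large $n$. Letting $E'\downarrow E$ completes part 2.

The same construction shows that $\Eopt\ge\Etag$. If $E'<\Etag$, compactness gives $\eta>0$ such that $H_Q(U'|U)\le R(Q_U)-\eta$ whenever $\Phi(Q)\le E'$. For large $n$ every class then falls under the second case, which yields a code with $\Pe\le e^{-n(E'-o(1))}$.

\subsubsection*{Step 5: The Two Exponents}

By Steps 1 and 3, $\EE(\cB_n)\to\Esd$ in probability. It is bounded by \eqref{floor}, so $\EE_{\mathrm{trc}}=\Esd$. The convergence also gives $\Exp[\Pe]\ge e^{-n(\Esd+o(1))}$, and Lemma \ref{lem:upper} gives the reverse bound. \qed

\app{C}
\subsection*{Proof of Theorem \ref{thm:ratio}}

Every $Q_U\in\cA$ has positive entropy, so its support contains two letters. They are confusable, and hence $H_{Q_U\times W}(U|V)>0$. Compactness gives $\kappa>0$.

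Let $\Lambda=\min_{Q_U\in\cA}\{D(Q_U\|P_U)+R(Q_U)\}$. Evaluate \eqref{Phi} for the matched metric at $Q_{UV}=Q_U\times W$, with $U'$ a conditionally independent copy of $U$ given $V$. The value is at most $D(Q_U\|P_U)+R(Q_U)-\kappa$. Thus $\Esd\le\Lambda-\kappa$ for this metric. No decoder is better than MAP, so Theorem \ref{thm:ld} yields
\begin{equation}\label{mean}
\Exp[\Pe]\ge e^{-n(\Lambda-\kappa+o(1))},
\end{equation}
uniformly over decoders.

Write $\Pe=\sum_A\phi(A)$, where $A$ runs over the bins of the classes in $\cA$ and
\[
\phi(A)=\sum_{\bu\in A}\sum_{\bv}P(\bu,\bv)\,e(\bu,\bv,A).
\]
The function $\phi$ is nondecreasing in $A$ and is at most the source probability of $A$. Put $b=e^{-n(\Lambda-\kappa/2)}$ and $X=\sum_A\min\{\phi(A),b\}$.

For a bin of the class $\cT(Q_U)$, the inequality $\phi(A)>b$ forces
\[
|A|>s:=e^{n(H_Q(U)-R(Q_U)+\kappa/2)}\ge e^{n\kappa/2}.
\]
The size $|A|$ is binomial with mean at most $se^{-n\kappa/2}$. This event therefore has probability at most $(e^{1-n\kappa/2})^s\le e^{-s}$ for large $n$. There are $e^{O(n)}$ bins, so
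\begin{equation}\label{trunc}
0\le\Exp[\Pe]-\Exp[X]\le\prob\{\Pe\ne X\}\le\exp\{-e^{n\kappa/2}+O(n)\}.
\end{equation}

We use three facts from \cite{DR}. The indicators of the events $\{h(\bu)=j\}$ are negatively associated. Nondecreasing functions of disjoint subfamilies of them are again negatively associated. The moment generating function of a sum of negatively associated variables is at most the product of the individual ones. The summands of $X$ lie in $[0,b]$, so the Chernoff bound applies:
\[
\prob\{|X-\Exp X|\ge\delta\,\Exp X\}\le2\exp\{-\delta^2\Exp[X]/(3b)\},\qquad0<\delta<1.
\]
Take $\delta=\frac12e^{-n\kappa/8}$. By \eqref{mean} and \eqref{trunc}, the right side is at most $2\exp\{-e^{n(\kappa/4-o(1))}\}$, and $\Exp[\Pe]-\Exp[X]\le\delta\,\Exp[\Pe]$ for large $n$. Together with \eqref{trunc}, this proves \eqref{ratio}.

Finally, \eqref{floor} for the matched metric and the optimality of MAP decoding show that $|\log(\Pe/\Exp[\Pe])|=O(n)$ for every code. With \eqref{ratio}, this gives $\Exp[\log(\Pe/\Exp[\Pe])]\to0$. \qed

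\app{D}
\subsection*{Proof of Theorem \ref{thm:tag}}

Put $\theta=e^{-n/\sqrt L}$. By \eqref{close}, each sequence is close to at most $\pi_ne^{n(R-\epsilon_n)}\le\theta M$ others.

\subsubsection*{Lower Bound on the Error Exponent}

A component with more than $L$ vertices contains distinct sequences $\bu_0,\dots,\bu_L$ with a common index, each one after the first being close to an earlier one. For a given $\bu_0$, at most $L!\,(\theta M)^L$ lists satisfy the closeness condition. Each list has a common index with probability $M^{-L}$. Since $L\le n$, the probability that a large component exists is at most
\begin{equation}\label{overflow}
|\cU|^n(L\theta)^L\le|\cU|^ne^{-n\sqrt L/2}
\end{equation}
for large $n$. This decays faster than any exponential.

If there is no large component, no bin of the tagged code contains a close pair. The tagged bins are subsets of the bins of $h$. Hence $\Pe\le P_\cF$, where $P_\cF$ is computed for the bins of $h$ and
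\[
\cF=\{Q\in\cQ_n:\ H_Q(U'|U)\ge R(Q_U)-\epsilon_n\}.
\]
As $\epsilon_n\to0$, compactness gives $\min_\cF\Phi\ge\Etag-o(1)$. Lemma \ref{lem:upper} and \eqref{overflow} now yield
\begin{equation}\label{tagmean}
\Exp[\Pe(\cB_n)]\le e^{-n(\Etag-o(1))}.
\end{equation}

\subsubsection*{Upper Bound on the Error Exponent}

Fix $\eta>0$. Lemma \ref{lem:approx} gives a strict $Q$ with $H_Q(U'|U)>R(Q_U)$ and $\Phi(Q)<\Etag+\eta$, and types $Q_n\to Q$ in $\cQ_n$. For large $n$, a pair $(\bu,\bu')$ whose joint type is the $UU'$-marginal of $Q_n$ is not close.

Suppose that such a pair is a collision and that one of its members is not isolated in the graph that defines the tags. Then a third sequence, close to $\bu$ or to $\bu'$, has the same index. This has probability at most $2\theta M\cdot M^{-2}$. The expected number of these collisions is thus at most $2\theta N\lambda$, and their number exceeds $N\lambda/4$ with probability at most $8\theta\to0$.

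By Lemma \ref{lem:robust}(a), with probability tending to one, $h$ is $Q_n$-normal and at least $N\lambda/4$ of its collisions consist of two isolated sequences. Isolated sequences have tag $1$, so the tagged code keeps these collisions. Lemma \ref{lem:robust}(b) and \eqref{phin} give
\begin{equation}\label{tagtyp}
\prob\{\EE(\cB_n)\le\Etag+\eta\}\to1 .
\end{equation}

Markov's inequality applied to \eqref{tagmean}, together with \eqref{tagtyp}, proves convergence in probability. By \eqref{floor}, $\EE_{\mathrm{trc}}=\Etag$. Finally, \eqref{tagtyp} shows that \eqref{tagmean} is exponentially tight, so $\EE_{\mathrm r}=\Etag$. \qed

\app{E}
\subsection*{Proof of Proposition \ref{prop:map}}

Fix $Q_U\in\cA$ and write $S=S(Q_U)$. On the convex set of $Q\in\cQ$ with this marginal, define
\[
\sigma=\Exp_Q\Bigl[\log\frac{W(V|U)}{W(V|U')}\Bigr],\quad
g_1=D(Q_{V|U}\|W|Q_U),\quad
g_2=g_1+I_Q(U';U,V)-S+[\sigma]_+ .
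\]
Both $g_1$ and $g_2$ are convex, and $\Phi=D(Q_U\|P_U)+\max\{g_1,g_2\}$. The constraint in \eqref{Etag} reads $I_Q(U;U')\le S$; call such $Q$ feasible. Let $F$ be the minimum of $\max\{g_1,g_2\}$ over feasible $Q$. We must show that $F=\max\{E_{\mathrm r},E_{\mathrm{ex}}\}$, with both exponents evaluated at $(Q_U,S)$.

\emph{The unconstrained minimum of $\max\{g_1,g_2\}$ is $E_{\mathrm r}$.} A conditionally independent copy $U'$ of $U$ given $V$ shows that it is at most $E_{\mathrm r}$. For the converse, let $I=I_Q(U;V)$ and $I'=I_Q(U';V)\le I_Q(U';U,V)$. If $I\le\max\{I',S\}$, then
\[
E_{\mathrm r}\le g_1+[I'-S]_+\le\max\{g_1,g_2\}.
\]
Otherwise we use $Q_{V|U'}$ in \eqref{Er}. Its conditional divergence from $W$ is $g_1+I'-I+\sigma$, so
\[
E_{\mathrm r}\le g_1+I'-I+\sigma+\max\{I',S\}-S\le g_2 .
\]

\emph{The minimum of $g_2$ over feasible $Q$ is $E_{\mathrm{ex}}$.} Since $[\sigma]_+\ge\sigma/2$,
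\begin{align}
g_2&\ge\Exp_Q\Bigl[\log\frac{Q(V|U,U')}{\sqrt{W(V|U)W(V|U')}}\Bigr]+I_Q(U;U')-S\nonumber\\
&\ge\Exp_Q[d(U,U')]+I_Q(U;U')-S.\label{bhat}
\end{align}
Equality holds when $Q_{UU'}$ is symmetric and $Q(v|a,b)$ is proportional to $\sqrt{W(v|a)W(v|b)}$, because then $\sigma=0$. By convexity, \eqref{Eex} has a symmetric minimizer.

These two facts give $F\ge\max\{E_{\mathrm r},E_{\mathrm{ex}}\}$. Let $\tilde Q$ and $\hat Q$ be minimizers in the first and second fact, respectively. Note that $g_2\le g_1$ implies $I_Q(U';U,V)\le S$, and hence feasibility. If $g_2(\tilde Q)\le g_1(\tilde Q)$, then $F\le E_{\mathrm r}$. If $g_2(\hat Q)\ge g_1(\hat Q)$, then $F\le E_{\mathrm{ex}}$. In the remaining case, $g_1=g_2$ at some point $Q$ of the segment from $\tilde Q$ to $\hat Q$. This point is feasible, and by convexity
\[
F\le g_2(Q)\le\max\{g_2(\tilde Q),g_2(\hat Q)\}\le\max\{E_{\mathrm r},E_{\mathrm{ex}}\}.
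\]
This completes the proof. \qed

\app{F}
\subsection*{Proof of Proposition \ref{prop:impl}}

The tables record $\cA$, the numbers $M(Q_U)$, the joint types of close pairs, and the order of the joint types $Q_{UV}$ by likelihood. Classes outside $\cA$ are handled by enumerative coding. By extending prefixes one letter at a time, polynomially many bin queries list up to $L+1$ sequences with a given index and a given joint type. The encoder uses this to explore the component of $\bu$. It stops when the component is exhausted or when $L+1$ vertices have been found. In both cases it knows the tag.

The decoder lists the $L$ most probable sequences with the received type and index, or all of them if there are fewer. It outputs the first one that has the received tag, if any. This is a MAP decision unless at least $L$ members of
\[
F(\bu,\bv)=\{\bu'\ne\bu:\ \hat P_{\bu'}=\hat P_{\bu},\ P(\bu',\bv)\ge P(\bu,\bv)\}
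\]
have index $h(\bu)$. We bound the probability of this event, for $P(\bu,\bv)>0$.

Suppose first that some $\bu'\in F(\bu,\bv)$ gives a joint type $Q=\hat P_{\bu\bu'\bv}$ with $H_Q(U'|U,V)\ge R-\epsilon_n$. Then $Q$ belongs to the set $\cF$ of Appendix D, and
\[
D(Q_{UV}\|P)\ge\Phi(Q)-\epsilon_n\ge\Etag-o(1).
\]
Such pairs $(\bu,\bv)$ have total probability at most $e^{-n(\Etag-o(1))}$. For every other pair, $|F(\bu,\bv)|\le\theta M$. Then $L$ of its members have index $h(\bu)$ with probability at most $\theta^L=e^{-n\sqrt L}$.

Hence \eqref{tagmean} holds for this decoder. So do \eqref{floor} and \eqref{tagtyp}, since it is no better than MAP. The conclusions of Theorem \ref{thm:tag} follow as before. \qed

\subsubsection*{The Conditional Running Time}

A Boolean tensor network has a bit on each edge and a constraint at each vertex. Theorem 2.1 of the preprint \cite{YZ}, attributed there to OpenAI, concerns bipartite networks with $O(k)$ edges, degrees at most $\lceil k^{9/10}\rceil$, a description of polynomial size, and constraints that can be evaluated in polynomial time. It states that the number of satisfying assignments, modulo $2^r$ with $r=O(k)$, can be computed in $2^{O(k/\sqrt{\log k})}$ bit operations. We have not verified that theorem. The application below follows the method of \cite{YZ}.

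By \cite[Lemma 2.2]{YZ}, two binary polynomials of degree $O(n)$ can be multiplied by a network with $O(n)$ edges and degrees $O(n^{3/4})$. Reduction modulo $X^m+X^{m/2}+1$ takes $O(n)$ further edges. Horner's rule therefore computes $h(\bu')$ with $O(nL)$ edges. Checking the letters and the prefix takes $O(n)$ edges, as does each of the finitely many counters for the joint type \cite[Section 2.2]{YZ}. Subdividing the edges makes the network bipartite. Its satisfying assignments correspond one-to-one to the sequences counted by the query, of which there are at most $|\cU|^n$. The quoted theorem with $k=nL$ gives the time stated in Section 5.3.

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Good codes can be produced by a few permutations,'' \emph{IEEE Trans. Inform. Theory}, vol. 28, no. 3, pp. 430--443, 1982.
\bibitem{BF} A. Barg and G. D. Forney, Jr., ``Random codes: minimum distances and error exponents,'' \emph{IEEE Trans. Inform. Theory}, vol. 48, no. 9, pp. 2568--2573, 2002.
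\bibitem{Chen} J. Chen, D.-K. He, A. Jagmohan, L. A. Lastras-Monta\~no, and E.-H. Yang, ``On the linear codebook-level duality between Slepian--Wolf coding and channel coding,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, no. 12, 2009.
\bibitem{CGF} G. Cocco, A. Guill\'en i F\`abregas, and J. Font-Segura, ``A refinement of expurgation,'' arXiv:2307.12162.
\bibitem{C82} I. Csisz\'ar, ``Linear codes for sources and source networks: error exponents, universal coding,'' \emph{IEEE Trans. Inform. Theory}, vol. 28, no. 4, pp. 585--592, 1982.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Graph decomposition: a new key to coding theorems,'' \emph{IEEE Trans. Inform. Theory}, vol. 27, no. 1, pp. 5--12, 1981.
\bibitem{DJG} M. Dabirnia, H. Joudeh, and A. Guill\'en i F\`abregas, ``Dual-domain expurgated error exponents for source coding with side information,'' \emph{IEEE Trans. Inform. Theory}, vol. 72, no. 5, 2026; arXiv:2508.03467.
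\bibitem{DR} D. Dubhashi and D. Ranjan, ``Balls and bins: a study in negative dependence,'' \emph{Random Structures and Algorithms}, vol. 13, no. 2, pp. 99--124, 1998.
\bibitem{G76} R. G. Gallager, ``Source coding with side information and universal coding,'' LIDS-P-937, M.I.T., 1976.
\bibitem{KW} B. G. Kelly and A. B. Wagner, ``Improved source coding exponents via Witsenhausen's rate,'' \emph{IEEE Trans. Inform. Theory}, vol. 57, no. 9, 2011.
\bibitem{LCV} J. Liu, P. Cuff, and S. Verd\'u, ``On $\alpha$-decodability and $\alpha$-likelihood decoder,'' in \emph{Proc. 55th Allerton Conf.}, 2017.
\bibitem{M17} N. Merhav, ``The generalized stochastic likelihood decoder: random coding and expurgated bounds,'' \emph{IEEE Trans. Inform. Theory}, vol. 63, no. 8, pp. 5039--5051, 2017.
\bibitem{M18} N. Merhav, ``Error exponents of typical random codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 64, no. 9, pp. 6223--6235, 2018.
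\bibitem{OH} Y. Oohama and T. S. Han, ``Universal coding for the Slepian--Wolf data compression system and the strong converse theorem,'' \emph{IEEE Trans. Inform. Theory}, vol. 40, no. 6, pp. 1908--1919, 1994.
\bibitem{SW} D. Slepian and J. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol. 19, no. 4, pp. 471--480, 1973.
\bibitem{SSG} A. Somekh-Baruch, J. Scarlett, and A. Guill\'en i F\`abregas, ``Generalized random Gilbert--Varshamov codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 65, pp. 3452--3469, 2019.
\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, pp. 73--205, 1995.
\bibitem{TM} R. Tamir (Averbuch) and N. Merhav, ``Trade-offs between error exponents and excess-rate exponents of typical Slepian--Wolf codes,'' arXiv:2005.08205.
\bibitem{TMWG} R. Tamir (Averbuch), N. Merhav, N. Weinberger, and A. Guill\'en i F\`abregas, ``Large deviations behavior of the logarithmic error probability of random codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 66, no. 11, pp. 6635--6659, 2020.
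\bibitem{TG} L. V. Truong and A. Guill\'en i F\`abregas, ``Generalized random Gilbert--Varshamov codes: typical error exponent and concentration properties,'' arXiv:2211.12238.
\bibitem{WM} N. Weinberger and N. Merhav, ``Optimum tradeoffs between the error exponent and the excess-rate exponent of variable-rate Slepian--Wolf coding,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, no. 4, pp. 2165--2190, 2015.
\bibitem{YZ} C. Yuan and R. Zhu, ``Constructing binary linear codes beyond the Gilbert--Varshamov bound in subexponential time,'' arXiv:2612.33935.
\end{thebibliography}
\end{document}
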